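\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}_1}
\newcommand{\TV}{\mathbb{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oh}{\operatorname{oh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Optimal Transport View on Depth:\\
Contractive Networks Need About One Example per Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the worst-case generalization error of a ReLU network depends on its depth $H$ and width $m$ when every weight matrix has spectral norm at most one. With $n$ examples from the unit ball, the error is $\min\{1,\sqrt{Hm^2/n}\}$ up to a factor $m^{o(1)}$, for all depths $2\le H\le\exp(m^{o(1)})$. The previous lower bound was of order $\sqrt{m/n}$ and did not grow with depth. For deep networks we prove a sharp threshold. If $n\le Hm^{2-\eps}$, the error attains the optimal transport bound for the class of \emph{all} $1$-Lipschitz functions, with asymptotic constant one. It vanishes once $n\gg Hm^2\log H$. The sample complexity of spectrally normalized networks is therefore essentially their number of weights. The proof stores labels in locally decodable codes. To decode them without expanding any distance, we show that a nonnegative factorization of the slack in the Lipschitz inequality can always be converted into a contractive network.
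\end{abstract}

\newpage

\section{Introduction}
A learning algorithm is judged by its population risk, but it observes only the empirical risk. The difference between the two, the generalization error, has to be controlled through what is known about the model. Zhang, Liu and Tao \cite{ZLT} proposed two such controls. The first is optimal transport: for a Lipschitz loss, Kantorovich duality bounds the generalization error by a Wasserstein distance. The second is hierarchy: a deep network is a chain of layers, and a chain of contractions should generalize better than an arbitrary Lipschitz function. Using contraction of mutual information, they argued that the error decays exponentially with depth.

This paper asks how much hierarchy adds to optimal transport. We measure contraction in the transport metric itself. A ReLU layer whose matrix has spectral norm at most one cannot increase the Wasserstein distance between two feature distributions. Let $G(H,m,n)$ be the worst-case generalization error, on $n$ examples from the unit ball, of networks with $H$ such layers of width $m$. We obtain four results, in which $\eps>0$ is fixed and $m$ is large.

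\begin{itemize}
\item \emph{A sharp threshold at the number of weights.} Let $\exp((\log m)^\eps)\le H\le\exp(m^{1-\eps})$. There are $Hm^{2-\eps}$ unit vectors on which these networks fit every function with values in $[0,\sqrt2]$ to accuracy $\eps$ (Theorem \ref{thm:main}). Hence $G\ge\sqrt2-\eps$ for $n\le Hm^{2-\eps}$, while optimal transport gives $G\le\sqrt2$ for any class of $1$-Lipschitz functions. Parameter counting gives $G\to0$ for $n\gg Hm^2\log H$.

\item \emph{The rate at every depth.} For $2\le H\le\exp(m^{1-\eps})$ and all $n$, Theorem \ref{thm:gen} gives
\[
m^{-\eps}\min\Big\{1,\sqrt{\frac{Hm^2}{n}}\Big\}\ \le\ G(H,m,n)\ \le\ C\min\Big\{1,\sqrt{\frac{Hm^2\log H}{n}}\Big\}.
\]
The lower bound is the new part. One hidden layer has error $O(\sqrt{m/n})$, so the second hidden layer already changes the power of the width.

\item \emph{A characterization of contractive networks.} Up to polynomial factors, the number of neurons needed to approximate a function equals the length of a nonnegative factorization of its Lipschitz slack (Theorem \ref{thm:compile} and Remark 1). A network can thus be built by proving inequalities, with no need to specify its layers.

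\item \emph{Consequences for existing bounds.} The power of the width in spectrally normalized margin bounds is optimal. Strictly contracting layers reduce the error only by rescaling the output, and the exponential bound of \cite{ZLT} does not hold when hidden layers are trained.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:setup} gives the definitions and the upper bounds. Section \ref{sec:factor} converts factorizations into networks. Section \ref{sec:codes} proves the main theorem and its counterpart for two hidden layers. Section \ref{sec:app} draws the consequences for generalization.

\section{Related Works}\label{sec:related}
The question and the proof draw on three lines of research.

\subsection{Norm-Based Generalization Bounds}
For the networks studied here, the margin bounds of Bartlett, Foster and Telgarsky \cite{BFT} and of Neyshabur, Bhojanapalli and Srebro \cite{NBS} give $\sqrt{H^3m^2/n}$ up to logarithms. Covering the parameter space gives $\sqrt{Hm^2/n}$ up to logarithms \cite{LS}. The largest lower bound we know of is $\Omega(\sqrt{m/n})$, due to Golowich, Rakhlin and Shamir \cite{GRS}. For one hidden layer see also \cite{VSS}. These results left open both the dependence on depth and the power of the width.

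Larger lower bounds are known in other models. Daniely and Granot \cite{DG} and Magen and Shamir \cite{MS} place an \emph{arbitrary} Lipschitz map on top of a linear layer. That map need not be computable by a small network. Without norm constraints, bit extraction gives VC dimension at least the number of weights \cite{BHLM}, but the normalized margin is then very small. For data with concentration of measure, Bubeck and Sellke \cite{BS} improve on parameter counting by a factor of the input dimension. The inputs in our lower bound must therefore be structured.

\subsection{Contraction and Optimal Transport in Deep Learning}
The transport bounds of \cite{ZLT} are the starting point of this paper. Networks with contractive layers are also used to certify robustness and to estimate Wasserstein distances. Anil, Lucas and Grosse \cite{ALG} asked whether spectrally constrained networks can approximate every $1$-Lipschitz function. Goujon \cite{Gou} and Murari, Furuya and Sch\"onlieb \cite{MFS} recently proved that they can. Density alone does not say at what size this happens. In our main theorem the number of neurons is smaller than the number of fitted points by a factor $m^{1-\eps}$.

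\subsection{Factorizations and Codes}
Theorem \ref{thm:compile} is an analogue of Yannakakis' theorem on linear programs and nonnegative rank \cite{Yan}. Hrube\v{s} \cite{Hru} related the nonnegative rank of shifted Hamming distance matrices to formula size. Our proof combines two known devices. One is the ``lurking isometry'' of interpolation theory \cite{AM}, which here yields an equilibrium network similar to those of \cite{RWM}. The other is the reuse of a single catalyst across many weak copies of the input, which we take from the work of Belovs and Yolcu on quantum query algorithms \cite{BY}.

The codes are also assembled from known parts. Decoding from derivatives along a line comes from Woodruff and Yekhanin \cite{WY} and from multiplicity codes \cite{KSY}. Computing an inner product by summing low-degree extensions comes from the sum-check protocol \cite{LFKN,AW}. The residual layer in Lemma \ref{lem:memory} is of the form studied in \cite{MDAA}.

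\section{Problem Setup}\label{sec:setup}
Vectors carry the Euclidean norm and matrices the spectral norm. We write $\sigma(t)=\max\{t,0\}$, applied coordinatewise. The letters $c$ and $C$ denote positive absolute constants.

\begin{definition}[Contractive Network]
A contractive network of depth $H$ is a map
\[
A_{H+1}\circ\sigma\circ A_H\circ\cdots\circ\sigma\circ A_1,
\]
where each $A_i$ is affine and its linear part $W_i$ satisfies $\|W_i\|\le1$. Biases are unrestricted. The width is the largest dimension in which $\sigma$ is applied. We denote by $\cN(H,m)$ the class of contractive networks $\R^m\to\R$ of depth $H$ and width at most $m$.
\end{definition}

A contractive network is $1$-Lipschitz. Contractive networks can be composed, run in parallel, and rescaled by $\Psi\mapsto\lambda\Psi(\cdot/\lambda)$ for $\lambda>0$. On a finite set of inputs, a coordinate can skip a ReLU: add a large constant before it and subtract that constant afterwards. In particular, depth can be increased without changing the values on a finite set.

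\begin{definition}[Worst-Case Generalization Error]
Let $D$ be a distribution on the unit ball of $\R^m$, and let $D_n$ be the empirical distribution of $n$ independent examples from $D$. We set
\[
G(H,m,n)=\sup_D\ \E\sup_{f\in\cN(H,m)}\big(\E_Df-\E_{D_n}f\big).
\]
\end{definition}

The following upper bounds are essentially known. We include a proof because our biases are unrestricted.

\begin{lemma}[Upper Bounds]\label{lem:upper}
We have $G(H,m,n)\le\min\{\sqrt2,\ C\sqrt{Hm^2\log(2H)/n}\}$. Moreover, $G(1,m,n)\le C\sqrt{m/n}$.
\end{lemma}
\begin{proof}
By Kantorovich duality, the inner supremum is at most the Wasserstein distance $\WW(D,D_n)$. The product coupling gives $\E\,\WW(D,D_n)\le\E\|z-z'\|\le\sqrt2$, where $z,z'\sim D$ are independent.

Next let $c_i$ be the pre-activation of layer $i$ at input $0$. Then $f(z)-f(0)=W_{H+1}g_H$, where
\[
g_0=z,\qquad g_i=\sigma(W_ig_{i-1}+c_i)-\sigma(c_i).
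\]
Since $\|g_i\|\le1$, clipping the entries of $c_i$ to $[-1,1]$ changes nothing. Moving every $W_i$ and $c_i$ by at most $\tau$ in norm, within these constraints, changes $f(z)-f(0)$ by at most $(2H+1)\tau$. By the volume bound for nets, the centered class has uniform metric entropy at most $CHm^2\log(2H/s)$ at scale $s\le1$. Symmetrization and Dudley's integral give the second bound.

For $H=1$, the output weights have $\ell_1$ norm at most $\sqrt m$. A single neuron with clipped bias has Rademacher complexity $O(n^{-1/2})$ by the contraction principle.
\end{proof}

\section{Contractive Networks via Nonnegative Factorization}\label{sec:factor}
Let $\Xi$ be a finite set of \emph{states}. Each state $\xi$ has an input $x(\xi)\in\R^d$ and a desired output $\varphi(\xi)\in\R$. For a pair of states $(\xi,\xi')$, a prime denotes evaluation at $\xi'$. The \emph{slack} is the function
\[
(\xi,\xi')\mapsto\|x-x'\|^2-(\varphi-\varphi')^2.
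\]
It is nonnegative exactly when $\varphi$ is a $1$-Lipschitz function of $x$. We show that a short certificate of this nonnegativity yields a small network.

\begin{theorem}[From Factorizations to Networks]\label{thm:compile}
Suppose that there are maps $a,b:\Xi\to[0,\infty)^R$ and a map $\theta$ from $\Xi$ to a Euclidean space such that, for all pairs of states,
\begin{equation}\label{eq:factor}
\|x-x'\|^2-(\varphi-\varphi')^2=\ip{a}{b'}+\ip{a'}{b}+\|\theta-\theta'\|^2 .
\end{equation}
Let $\|a\|\le a_*$ and $\|b\|\le b_*$ on $\Xi$, where $a_*,b_*>0$. Then for every integer $T\ge1$ there is a contractive network $\Phi$ of depth $T$ and width at most $d+2R+1$ such that
\[
|\Phi(x(\xi))-\varphi(\xi)|\le(a_*b_*)^{1/2}\,T^{-1/4}\qquad\text{for all }\xi\in\Xi.
\]
\end{theorem}
\begin{proof}
Taking $\xi=\xi'$ in \eqref{eq:factor} gives $\ip ab=0$, so $a$ and $b$ have disjoint supports. Fix $\lambda>0$ and put
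\[
\alpha=\frac{a}{2\lambda},\qquad\beta=\lambda b,\qquad v=\alpha-\beta .
\]
Then $\sigma(v)=\alpha$ and
\[
\|v-v'\|^2=\|\alpha-\alpha'\|^2+\|\beta-\beta'\|^2+\ip{a}{b'}+\ip{a'}{b}.
\]
With $p=(x,\beta)$, equation \eqref{eq:factor} becomes
\[
\|p-p'\|^2+\|\alpha-\alpha'\|^2=(\varphi-\varphi')^2+\|v-v'\|^2+\|\theta-\theta'\|^2 .
\]
The two configurations $(p,\alpha)$ and $(\varphi,v,\theta)$, indexed by $\Xi$, thus have the same pairwise distances. An affine isometry between their affine hulls maps the first to the second. Precede it by the orthogonal projection onto the first hull, and discard $\theta$. After rescaling, we obtain a $1$-Lipschitz affine map $U$ with
\[
U\big(p/\sqrt T,\ \alpha/\sqrt T\big)=\big(\varphi/\sqrt T,\ v/\sqrt T\big)\qquad\text{for every state.}
\]

For $0\le j\le T$ let
\[
s_j=\Big(\sqrt{\tfrac{T-j}{T}}\,p,\ \ \tfrac{1}{\sqrt T}\,\alpha,\ \ \sqrt{\tfrac jT}\,\varphi\Big)\in\R^{d+2R+1}.
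\]
One contractive layer maps $s_j$ to $s_{j+1}$, as follows. A linear isometry splits the first block into $\sqrt{(T-j-1)/T}\,p$ and $p/\sqrt T$. We apply $U$ to $(p/\sqrt T,\alpha/\sqrt T)$. A linear functional of norm one merges $\sqrt{j/T}\,\varphi$ and $\varphi/\sqrt T$ into $\sqrt{(j+1)/T}\,\varphi$. Finally, $\sigma$ turns $v/\sqrt T$ back into $\alpha/\sqrt T$, while the other coordinates skip it.

Reading the last coordinate of $s_T$ gives a contractive network $\Phi_0$ with
\[
\Phi_0\big(x,\ \beta,\ \alpha/\sqrt T\big)=\varphi\qquad\text{for every state.}
\]
Define $\Phi(x)=\Phi_0(x,0,0)$. Since $\Phi_0$ is $1$-Lipschitz on its whole domain,
\[
|\Phi(x)-\varphi|^2\le\lambda^2b_*^2+\frac{a_*^2}{4\lambda^2T}.
\]
The choice $\lambda^2=a_*/(2b_*\sqrt T)$ makes the right side equal to $a_*b_*/\sqrt T$.
\end{proof}

\noindent\textbf{Remark 1.} The converse also holds. Write $v_\pm=\sigma(\pm v)$. An affine map with matrix $W$ reduces a squared distance by $\|(I-W^\top W)^{1/2}(z-z')\|^2$. A ReLU layer reduces it by
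\[
\|v_--v'_-\|^2+2\ip{v_+}{v'_-}+2\ip{v'_+}{v_-}.
\]
Summing over layers, a network with $R$ neurons satisfies \eqref{eq:factor}. Moreover, for inputs in the unit ball, \eqref{eq:factor} forces $\max a_i\cdot\max b_i\le4$ for each coordinate $i$. After rescaling coordinates we may take $a_*b_*\le4R$. A factorization of length $R$ therefore gives accuracy $\delta\le1$ with $O((d+R)R^2/\delta^4)$ neurons. Nothing is assumed about how hard $a$ and $b$ are to compute.

\medskip
We use the theorem through sums of inequalities that each involve little information about the state.

\begin{definition}[Local Function]
A function $S$ on $\Xi\times\Xi$ is $(N,\Gamma,\Lambda)$-local if it is a sum of at most $N$ nonnegative terms $S_i$ with the following properties. Each $S_i(\xi,\xi')$ depends only on $(\pi_i(\xi),\pi_i(\xi'))$, where the statistic $\pi_i$ takes at most $\Gamma$ values. Also, $\sum_i\max S_i\le\Lambda$.
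\end{definition}

Under sums, $N$ and $\Lambda$ add and $\Gamma$ becomes the maximum. Under products, all three parameters multiply.

\begin{corollary}\label{cor:local}
If the slack is $(N,\Gamma,\Lambda)$-local, then a contractive network of width $d+2N\Gamma+1$ and depth $\lceil\Gamma\Lambda^2/\delta^4\rceil$ computes $\varphi$ from $x$ with error at most $\delta$.
\end{corollary}
\begin{proof}
Discard zero terms and put $m_i=\max S_i$. For each value $o$ of $\pi_i$, define
\[
a_{i,o}(\xi)=\sqrt{m_i}\,\mathbf 1[\pi_i(\xi)=o],\qquad
b_{i,o}(\xi)=\frac{S_i(o,\pi_i(\xi))}{2\sqrt{m_i}} .
\]
Then $\ip a{b'}$ is half the slack. The slack is symmetric, so \eqref{eq:factor} holds with $\theta=0$ and $R\le N\Gamma$. Finally, $\|a\|^2\le\Lambda$ and $\|b\|^2\le\Gamma\Lambda$, and Theorem \ref{thm:compile} applies.
\end{proof}

\section{Lower Bound via Locally Decodable Codes}\label{sec:codes}
Spending one neuron on each point fits only $Hm$ points. To approach $Hm^2$, each neuron must hold nearly $m$ labels in its weights. A label written into one coordinate of a unit vector has amplitude $m^{-1/2}$, and later layers cannot amplify it. We therefore spread each label over all coordinates with a code, and gather it back with almost no loss of distance.

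\subsection{Storing Codewords}
\begin{lemma}[Random Signs]\label{lem:signs}
Consider $B$ batches, each consisting of $d$ unit vectors in $\R^d$ whose entries are at most $d_0^{-1/2}$ in absolute value. Let $0<\mu\le1$ satisfy $(Bd)^2e^{-\mu^2d_0/2}\le1/2$. Then the signs of the entries can be changed so that any two of the vectors have inner product at most $\mu$ in absolute value, and each batch forms a matrix of norm at most $8\sqrt{d/d_0}$.
\end{lemma}
\begin{proof}
Choose all signs independently and uniformly. By Hoeffding's inequality, a given inner product exceeds $\mu$ in absolute value with probability at most $2e^{-\mu^2d_0/2}$. The first requirement thus fails with probability at most $1/2$.

For a batch matrix $Y$ and fixed unit vectors $w,w'$, the same inequality gives $\Pr[w^\top Yw'>4\sqrt{d/d_0}]\le e^{-8d}$. The norm of $Y$ is at most twice the maximum of this form over a $1/4$-net of the sphere of size at most $9^d$. The second requirement therefore fails with probability at most $B\,81^de^{-8d}$. This is less than $1/2$, because $d_0\le d$ and so $B\le e^{d/4}$.
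\end{proof}

\begin{lemma}[Memory]\label{lem:memory}
Let $0<\delta\le1$. Let $(p_s)$ and $(y_s)$ be two families of unit vectors in $\R^d$, whose common index set is divided into $B$ batches of size $d$. In each family, assume that vectors with distinct indices have inner product at most $\mu=\delta/24$ in absolute value, and that each batch matrix has norm at most $\kappa$. Put $T=\lceil16\kappa^2/\delta\rceil$. Then there is a contractive network $\Psi$ of width $3d$ and depth $BT$ such that
\[
\Psi(0)=0,\qquad\Psi(p_s)=e^{-\delta}y_s\quad\text{for all }s.
\]
\end{lemma}
\begin{proof}
For $\|A\|\le1$, the map $z\mapsto z-A^\top\sigma(Az-b)$ is computed by one contractive layer on any finite set. Indeed, $Vz=((I-A^\top A)^{1/2}z,\,Az)$ is an isometry, and the map equals
\[
V^\top\big((I-A^\top A)^{1/2}z,\ \ b-\sigma(b-Az)\big).
\]

Identify $\R^2$ with $\mathbb C$, and define isometries $\iota_s:\mathbb C\to\R^{2d}$ by $\iota_s(w)=(\operatorname{Re}w\cdot p_s,\ \operatorname{Im}w\cdot y_s)$. For $s\ne s'$ we have
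\[
|\ip{\iota_s(w)}{\iota_{s'}(w')}|\le\mu|w||w'|.
\]
We move point $s$ along the spiral $\iota_s(w_t)$, $0\le t\le T$, where
\[
w_t=\zeta^t,\qquad\zeta=\exp\big((\mathrm i\pi/2-\delta)/T\big).
\]
It starts at $(p_s,0)$ and ends at $(0,e^{-\delta}y_s)$. Put
\[
n_t=\frac{w_t-w_{t+1}}{|w_t-w_{t+1}|},\qquad b_t=\ip{n_t}{w_t}-\kappa^2|w_t-w_{t+1}|.
\]
We have $\operatorname{Re}(1-\zeta)\ge1-e^{-\delta/T}\ge\delta/(2T)$ and $|1-\zeta|\le2/T$. Hence
\[
b_t=|w_t|\Big(\frac{\operatorname{Re}(1-\zeta)}{|1-\zeta|}-\kappa^2|1-\zeta|\Big)\ge e^{-\delta}\Big(\frac\delta4-\frac\delta8\Big)\ge\mu .
\]

Process the batches one after another. At step $t$ of a batch, let $A$ have the rows $\iota_s(n_t)$ for $s$ in that batch. Then $\|A\|\le\kappa$, so
\[
z\mapsto z-\kappa^{-2}A^\top\sigma(Az-b_t\mathbf 1)
\]
is a layer of the form above, of width $3d$. Because $b_t\ge\mu$, row $s$ is inactive at the origin and at the current position of every point $s'\ne s$. At $\iota_s(w_t)$ its activation is $\kappa^2|w_t-w_{t+1}|$, which moves that point exactly to $\iota_s(w_{t+1})$. After the last batch, output the last $d$ coordinates.
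\end{proof}

\subsection{Encoding the Labels}\label{sec:param}
Fix $0<\eps<1/2$ and put $\delta=\eps/5$. Choose a prime power $q\ge3/\delta$ so large that
\begin{equation}\label{eq:q}
\delta q^2/2\ \ge\ \big(2^{60/\eps}q\big)^{2-\eps/2}.
\end{equation}
Let $\F$ be the field with $q$ elements, and let $g=\lfloor\delta q\rfloor\ge\delta q/2$. These choices depend only on $\eps$, and so do the constants in $O(\cdot)$ below.

The integer $r$ will be large. Let $h=\lceil r^{\eps/2}\rceil$, and let $k$ be the least integer with $h^k\ge4^r$. Let $\K$ be an extension field of $\F$ with $r^3\le|\K|<qr^3$. Put
\[
L=|\K|^k,\qquad\gamma_0=(1-2h/|\K|)^k,\qquad\gamma=\gamma_0(1-g/q).
\]
For large $r$ we have $k\le r$ and $|\K|\le h^{7/\eps}$. Since $h^k<4^rh$, it follows that
\begin{equation}\label{eq:param}
4^r\le L\le2^{15r/\eps},\qquad1-\gamma_0=O(r^{-3/2}),\qquad\gamma\ge1-2\delta .
\end{equation}

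A \emph{message} is a polynomial $P$ over $\F$ in $r$ variables, of degree less than $g$ in each variable. If $\mathcal G\subset\F$ has $g$ elements, every table of labels $\mathcal G^r\to\F$ is the restriction of a message. A \emph{punctured line} is a set $\{tw:t\in\F\setminus\{0\}\}$ with $0\ne w\in\F^r$.

The first lemma replaces one message by many polynomials of much smaller degree.

\begin{lemma}[Decoding along Lines]\label{lem:lines}
There is $J\le2^q$ with the following property. To every message $P$ one can assign polynomial maps $Q_v:\F^r\to\F^J$, for $v\in\F^r$, of total degree less than $r$. For every $g$-element subset $\mathcal S$ of a punctured line and every $u\in\F^r$, the value $P(u)$ is a function of $(Q_{u+w}(u))_{w\in\mathcal S}$. This function depends only on $\mathcal S$.
\end{lemma}
\begin{proof}
Index the $J$ coordinates by the $g$-element sets $\tau\subset\F$ that contain $0$ but not $1$. For a univariate polynomial $p$, let $p^\tau$ be the unique polynomial of degree less than $rg$ such that
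\[
p^\tau\equiv p\pmod{t^r},\qquad p^\tau\equiv0\pmod{(t-s)^r}\quad\text{for }s\in\tau\setminus\{0\}.
\]
Then $p^\tau(1)=\sum_{i<r}c_{\tau,i}\,[t^i]p$ for constants $c_{\tau,i}$, where $[t^i]$ extracts a coefficient. Define
\[
Q_v(U)_\tau=\sum_{i<r}c_{\tau,i}\,[t^i]P\big(v+t(U-v)\big).
\]
The $i$-th summand is homogeneous of degree $i$ in $U-v$, so $\deg Q_v<r$.

Let $p$ be the restriction of $P$ to the line through $u$ containing $u+\mathcal S$. Its degree is less than $rg$. By the Chinese remainder theorem, $p=\sum_{w\in\mathcal S}p_w$. Here $p_w$ has degree less than $rg$, agrees with $p$ to order $r$ at $u+w$, and vanishes to order $r$ at the other points of $u+\mathcal S$. These conditions do not depend on the affine parameter used on the line. The parameter $t\mapsto u+(1-t)w$ shows that the value of $p_w$ at $u$ is $Q_{u+w}(u)_\tau$, where $\tau=\{t:(1-t)w\in\mathcal S\}$. Summing over $w$ gives $P(u)$.
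\end{proof}

There are at most $4^r$ monomials $U^\alpha$ of total degree less than $r$. Fix $I\subset\K$ with $|I|=h$, and assign distinct points $z_\alpha\in I^k$ to these monomials. Define polynomial maps $Y_v:\K^k\to\K^J$ and $M_u:\K^k\to\K$, of degree less than $h$ in each variable, by
\[
Y_v(z_\alpha)=\text{the coefficient of }U^\alpha\text{ in }Q_v,\qquad M_u(z_\alpha)=u^\alpha,
\]
and by the value zero at the other points of $I^k$. Then
\begin{equation}\label{eq:inner}
Q_v(u)=\sum_{z\in I^k}Y_v(z)M_u(z).
\end{equation}
The \emph{codeword} of $P$ is the array $Y_P=(Y_v(z))_{v\in\F^r,\,z\in\K^k}$, which has $q^rL$ positions. The \emph{query} for the label $P(u)$ is the array $M_u$, which has $L$ positions.

For an array $A$ with $N$ positions and entries in a finite alphabet, let
\[
\oh(A)=N^{-1/2}\sum_je_{(j,A(j))}
\]
be its normalized one-hot encoding. It is a unit vector. If $A$ depends on a state, $\Delta(A)$ denotes the fraction of positions at which $A(\xi)$ and $A(\xi')$ differ. For a single symbol this is an indicator. Note that $\ip{\oh(A)}{\oh(A')}=1-\Delta(A)$.

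\subsection{Reading a Label without Expansion}
\begin{lemma}[Summation]\label{lem:sum}
Let each state determine a polynomial map $A:\K^k\to\K^{J'}$, with $J'\le J$, of degree less than $2h$ in each variable. Let $I_1,\dots,I_k\subset\K$ be fixed. Then
\[
\Delta(A)-\gamma_0\,\Delta\Big(\sum_{z\in I_1\times\dots\times I_k}A(z)\Big)
\]
is $(L,|\K|^{2hJ},k)$-local.
\end{lemma}
\begin{proof}
Let $A_0=A$ and $A_i(z_{i+1},\dots,z_k)=\sum_{z_i\in I_i}A_{i-1}(z_i,\dots,z_k)$. With $\beta=1-2h/|\K|$, the displayed function equals
\[
\sum_{i=1}^k\beta^{i-1}\big(\Delta(A_{i-1})-\beta\Delta(A_i)\big).
\]
The $i$-th bracket is the average over $\bar z\in\K^{k-i}$ of $\Delta(A_{i-1}(\cdot,\bar z))-\beta\Delta(A_i(\bar z))$. Such a term depends only on the univariate polynomial $A_{i-1}(\cdot,\bar z)$, which takes at most $|\K|^{2hJ}$ values. It lies in $[0,1]$: if the two sums differ, then the two polynomials differ, and so they agree at fewer than $2h$ points. The number of terms is $\sum_i|\K|^{k-i}\le L$.
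\end{proof}

\begin{lemma}[Decoder]\label{lem:decoder}
Let $\psi:\F\to[0,\sqrt{2\gamma}]$ be any map, and let $r$ be large. There is a contractive network $\Phi$ of width at most $q^rL^4$ and depth $\exp(O(h\log r))$ such that
\[
\big|\Phi\big(y\otimes\oh(M_u)\big)-\psi(P(u))\big|\le\delta
\]
for every message $P$, every $u\in\F^r$, and every $y$ obtained from $\oh(Y_P)$ by changing signs of entries.
\end{lemma}
\begin{proof}
The states are the triples $\xi=(P,y,u)$, with $x=y\otimes\oh(M_u)$ and $\varphi=\psi(P(u))$. Put
\[
\omega=1-\Delta(M_u),\qquad\rho=\tfrac12(\varphi-\varphi')^2 .
\]
Half the slack equals $1-\omega\ip y{y'}-\rho$. We show that this function is local.

\emph{Step 1: following the decoding procedure.} Define the arrays
\[
\Pi(v,z)=Y_v(z)M_u(z),\qquad Z_0(v)=Q_v(u),\qquad Z_i(v)=Z_{i-1}(v+u_ie_i)\quad(1\le i\le r),
\]
so that $Z_r(w)=Q_{u+w}(u)$. Each of the following functions is a sum of nonnegative terms with small statistics.

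\begin{enumerate}
\item[(a)] $1-\ip y{y'}-\Delta(Y_P)$. This is an average over positions. A position contributes $2$ if the symbols agree and their signs differ, and $0$ otherwise. The statistic is the symbol with its sign.

\item[(b)] $\Delta(Y_P)+\Delta(M_u)-\Delta(\Pi)$. This is an average over $(v,z)$, with statistic $(Y_v(z),M_u(z))$. Two products can differ only if one of the factors differs.

\item[(c)] $\Delta(\Pi)-\gamma_0\Delta(Z_0)$. Apply Lemma \ref{lem:sum} to $\Pi(v,\cdot)$, use \eqref{eq:inner}, and average over $v$.

\item[(d)] $\Delta(Z_{i-1})+\Delta(u_i)-\Delta(Z_i)$, for $1\le i\le r$. This is an average over the lines parallel to $e_i$. The statistic consists of $u_i$ and the $q$ entries of $Z_{i-1}$ on the line. If $u_i=u_i'$, both arrays undergo the same permutation of the line, and the term is zero. Otherwise $\Delta(u_i)=1$, and the term is again nonnegative.

\item[(e)] $\Delta(Z_r)-(1-g/q)\Delta(P(u))$. The decoding function in Lemma \ref{lem:lines} depends on neither $P$ nor $u$. So if $P(u)\ne P'(u')$, the arrays $Z_r$ and $Z_r'$ agree at fewer than $g$ points of each punctured line $\ell$. Thus
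\[
\sum_{w\in\ell}\Delta(Z_r(w))-(q-g)\Delta(P(u))\ge0,
\]
with the entries on $\ell$ as statistic. Sum over the $(q^r-1)/(q-1)$ punctured lines and divide by $q^r$. What remains of (e) is $q^{-r}\Delta(Z_r(0))$ and a nonnegative multiple of $\Delta(P(u))$.

\item[(f)] $\gamma\Delta(P(u))-\rho$. This is a single term with statistic $P(u)$. It is nonnegative by the range of $\psi$.
\end{enumerate}

Add these functions, with weight $\gamma_0$ on (d) and (e). The sum telescopes to
\[
\Sigma=1-\ip y{y'}+\Theta-\rho,\qquad\text{where}\quad\Theta=\Delta(M_u)+\gamma_0\sum_{i=1}^r\Delta(u_i).
\]
Hence $\Sigma$ is $(4q^rL,\ \exp(O(h\log r)),\ O(r))$-local.

\emph{Step 2: paying for the query.} The term $\Theta$ can be as large as $r+1$. It will be multiplied by $\omega$, which is very small whenever the queries differ. We need a local proof of this fact.

For $z\in\K^k$ let $\chi_z=\Delta(M_u(z))$. Every $u_i$ is an entry of $M_u$. So $\Theta$ is a nonnegative combination of the $\chi_z$, with total coefficient $\Theta_0=1+\gamma_0r$. Put $\nu=1/\gamma_0-1$. Since $\chi_z^2=\chi_z$,
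\begin{equation}\label{eq:query}
\nu(1-\omega)-\omega\chi_z=\gamma_0^{-1}\chi_z\big(\Delta(M_u)-\gamma_0\chi_z\big)+\nu(1-\chi_z)\Delta(M_u).
\end{equation}
The function $\Delta(M_u)-\gamma_0\chi_z$ is local by Lemma \ref{lem:sum}, applied with singletons $I_j=\{z_j\}$. Summing \eqref{eq:query} with the coefficients of $\Theta$ shows that $\Theta_0\nu(1-\omega)-\omega\Theta$ is $(2L^2,\ \exp(O(h\log r)),\ O(r^2))$-local.

\emph{Step 3: assembling the slack.} Expanding the right side verifies the identity
\[
1-\omega\ip y{y'}-\rho=\omega\Sigma+\big[\Theta_0\nu(1-\omega)-\omega\Theta\big]+(1-\omega)(1-\Theta_0\nu-\rho).
\]
Both $\omega$ and $1-\omega$ are $(L,|\K|,1)$-local. By \eqref{eq:param}, $\Theta_0\nu\to0$ as $r\to\infty$, while $\rho\le1-g/q$. So for large $r$ the last factor is nonnegative, and its statistic is $P(u)$. The slack is therefore $(7q^rL^2,\Gamma,O(r^2))$-local with $\Gamma=\exp(O(h\log r))$.

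For large $r$ we have $\Gamma\le L$, and the dimension of $x$ is $q^rL^2|\K|^{J+1}\le q^rL^3$. Corollary \ref{cor:local} gives the stated depth and width at most $15q^rL^3+1\le q^rL^4$.
\end{proof}

\subsection{Fitting Nearly as Many Points as Weights}
We now combine the memory and the decoder to obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $0<\eps<1/2$, let $m\ge m_0(\eps)$, and suppose that
\[
\exp\big((\log m)^\eps\big)\le H\le\exp\big(m^{1-\eps}\big).
\]
There is a set $X$ of at least $Hm^{2-\eps}$ unit vectors in $\R^m$, of diameter at most $\sqrt2+\eps$, with the following property. For every $F:X\to[0,\sqrt2]$ there is $f\in\cN(H,m)$ such that
\[
\max_{z\in X}|f(z)-F(z)|\le\eps .
\]
The output layer of $f$ does not depend on $F$.
\end{theorem}
\begin{proof}
Use the parameters of Section \ref{sec:param}, where $r$ is the largest integer with $(2^{60/\eps}q)^r\le m$. Then $r\le\log m$, and $r\to\infty$ with $m$. By \eqref{eq:param} and \eqref{eq:q},
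\begin{equation}\label{eq:size}
q^rL^4\le m,\qquad q^{2r}\ge(qg)^r\ge\Big(\frac{m}{2^{60/\eps}q}\Big)^{2-\eps/2}.
\end{equation}
The vectors $\oh(Y_P)$ have dimension $d=d_0|\K|^J$ and entries at most $d_0^{-1/2}$, where $d_0=q^rL$. Put
\[
\kappa=8\sqrt{d/d_0},\qquad T=\lceil16\kappa^2/\delta\rceil=r^{O(1)},\qquad B=\lfloor H/(2T)\rfloor\ge H/(4T).
\]
By \eqref{eq:size}, $d_0$ is at least of order $m^{1-\eps/4}$, whereas $Bd\le m\exp(m^{1-\eps})$. So Lemma \ref{lem:signs} applies with $\mu=\delta/24$.

\emph{The points.} Apply Lemma \ref{lem:signs} to $Bd$ copies of the vector $d^{-1/2}\mathbf 1$, and call the resulting vectors $p_s$. Let
\[
X=\big\{z_{s,u}=p_s\otimes\oh(M_u):\ 1\le s\le Bd,\ u\in\mathcal G^r\big\}.
\]
These are unit vectors of dimension at most $q^rL^3\le m$. They are distinct, because $|\ip{p_s}{p_{s'}}|<1$ for $s\ne s'$ and $M_u$ determines $u$. Their inner products are at least $-\mu$, which gives the bound on the diameter. By \eqref{eq:size}, for large $m$,
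\[
|X|=Bd\,g^r\ge\frac{H(qg)^r}{4T}\ge Hm^{2-\eps}.
\]

\emph{The labels.} Let $\psi$ map $\F$ onto $q$ equally spaced points of $[0,\sqrt{2\gamma}]$, including the endpoints. Since $\gamma\ge1-2\delta$ and $q\ge3/\delta$, every number in $[0,\sqrt2]$ is within $3\delta$ of one of them. Given $F$, we can therefore choose messages $P_s$ with
\[
|\psi(P_s(u))-F(z_{s,u})|\le3\delta\qquad\text{for all }s\text{ and all }u\in\mathcal G^r.
\]
Let $y_s$ be the vectors obtained by applying Lemma \ref{lem:signs} to the vectors $\oh(Y_{P_s})$.

\emph{The network.} Lemma \ref{lem:memory} gives a network $\Psi$ of depth at most $H/2$ with $\Psi(0)=0$ and $\Psi(p_s)=e^{-\delta}y_s$. The vector $z_{s,u}$ consists of $L|\K|$ blocks, each equal to $0$ or to $L^{-1/2}p_s$. Apply $L^{-1/2}\Psi(L^{1/2}\,\cdot)$ to all blocks in parallel. This takes width $3dL|\K|\le m$ and produces $e^{-\delta}y_s\otimes\oh(M_u)$, which is within $\delta$ of $y_s\otimes\oh(M_u)$.

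Now apply the decoder of Lemma \ref{lem:decoder}. It does not depend on $F$. Its width is at most $m$, and its depth is
\[
\exp\big(O((\log m)^{\eps/2}\log\log m)\big)\le H/2.
\]
The total error is at most $3\delta+\delta+\delta=\eps$. Identity layers at the input bring the depth to exactly $H$.
\end{proof}

\noindent\textbf{Remark 2.} The constant $\sqrt2$ is optimal even among all $1$-Lipschitz functions. Among any $N$ points of the unit ball, some two are at distance at most $\sqrt{2N/(N-1)}$.

\subsection{Networks with Two Hidden Layers}
At a polylogarithmic cost in the margin, the quadratic dependence on width already appears at depth two.

\begin{theorem}\label{thm:two}
Let $0<\eps<1/2$ and $m\ge m_0(\eps)$. There is a set $X$ of at least $m^{2-\eps}$ unit vectors in $\R^m$ such that every function $X\to\{\pm(\log m)^{-7/\eps}\}$ is the restriction of a network in $\cN(2,m)$.
\end{theorem}
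\begin{proof}
We choose new parameters. Let $q$ be the least power of two that is at least $(\log m)^{2/\eps}$. Let $r$ be the largest integer with $2q^{r+1}\le m$. Put $\F=\F_q$ and $N=q^r>m/(2q^2)$, and fix $\mathcal G\subset\F$ of size $\lceil q/(2r)\rceil$. The points are
\[
(e_j,e_u)/\sqrt2\in\R^N\times\R^{\F^r},\qquad1\le j\le N,\quad u\in\mathcal G^r .
\]
Since $2r\le\log m\le q^{\eps/2}$, their number is at least $N^2/(2r)^r\ge m^{2-\eps}$ for large $m$.

\emph{Encoding.} Let signs $F(j,u)\in\{\pm1\}$ be given, and let $\operatorname{Tr}:\F\to\F_2$ be the trace. By interpolation, choose polynomials $P_j$ of total degree at most $q/2$ with $(-1)^{\operatorname{Tr}P_j(u)}=F(j,u)$ on $\mathcal G^r$. Let $R_j(t,v)$ be independent, uniformly random polynomials in $r+1$ variables of total degree at most $q-3$. For $t\in\F\setminus\{0\}$ and $v\in\F^r$, put
\[
c_{j,t}(v)=(-1)^{\operatorname{Tr}(P_j(v)+tR_j(t,v))}.
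\]
These signs are $(q-2)$-wise independent and uniform. A univariate polynomial of degree at most $q-2$ sums to zero over $\F$. Therefore
\begin{equation}\label{eq:parity}
F(j,u)=\prod_{t\ne0}c_{j,t}(u+tw)\qquad\text{for every }w\in\F^r.
\end{equation}

Let $C_t$ be the $N\times N$ matrix with columns $c_{j,t}/\sqrt N$. Let $\mathsf W$ be the orthogonal Walsh matrix, with entries $\chi(v)/\sqrt N$ indexed by the additive characters $\chi$ and the points $v$ of $\F^r$. We claim that the $R_j$ can be fixed so that, for all $t\ne0$,
\begin{equation}\label{eq:flat}
\|C_t\|\le q,\qquad\text{all entries of }\mathsf WC_t\text{ lie in }[-q/\sqrt N,\ q/\sqrt N].
\end{equation}
For the first part we use the matrix Chernoff bound \cite{Tro}. If independent positive semidefinite $N\times N$ matrices have norm at most one and their expectations sum to $I$, then their sum has norm at least $s\ge e$ with probability at most $N(e/s)^s$. Apply this to the outer products of the columns of $C_t$, with $s=q^2$.

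For the second part, each entry of $\mathsf WC_t$ is $1/N$ times a sum of $N$ signs. The $(q-2)$-th moment of this sum is at most $(qN)^{(q-2)/2}$. So a given entry violates \eqref{eq:flat} with probability at most $q^{-(q-2)/2}$. There are fewer than $q^{2r+1}$ entries, and $q/r\to\infty$. A union bound proves the claim.

\emph{First layer.} Put $a_t=\mathsf WC_te_j$ and $b=q\mathsf We_u$. The first layer computes $\sigma(\pm(a_t+b))$ for all $t\ne0$. Its matrix has norm at most $2q\sqrt{2q}$. By \eqref{eq:flat},
\[
|a_t(\chi)+b(\chi)|=q/\sqrt N+\chi(u)\,a_t(\chi).
\]
Multiplication by $\chi(u)$ is translation by $u$ in the Walsh basis. Adding the two ReLU outputs, subtracting the constant and applying $\mathsf W^\top$ therefore gives $c_{j,t}(u+\cdot)/\sqrt N$. This affine map has linear part of norm $\sqrt2$.

\emph{Second layer.} Let $n_w=\frac12\sum_{t\ne0}(1-c_{j,t}(u+tw))$ be the number of negative factors in \eqref{eq:parity}. The second layer computes $\sigma((n_w-i)/\sqrt N)$ for all $w\in\F^r$ and $0\le i\le q-2$. Each map $w\mapsto tw$ is a permutation, so the matrix of this layer has norm at most $\sqrt2\cdot\frac12\sqrt q\cdot\sqrt q=q/\sqrt2$. For integers $0\le s\le q-1$,
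\[
(-1)^s=1-2\sigma(s)+4\sum_{i=1}^{q-2}(-1)^{i+1}\sigma(s-i).
\]
An output vector of norm at most $4\sqrt q$ thus computes $N^{-1}\sum_w(-1)^{n_w}=F(j,u)$.

The width is at most $2qN\le m$. The product of the three norms is at most $8q^3\le(\log m)^{7/\eps}$. Positive homogeneity of $\sigma$ lets us normalize the layers, which proves the theorem.
\end{proof}

\section{Application: Generalization in Deep Learning}\label{sec:app}
We now convert these constructions into statements about transport distances and generalization.

\begin{theorem}[Generalization of Contractive Networks]\label{thm:gen}
Let $0<\eps<1/2$, $m\ge m_0(\eps)$ and $2\le H\le\exp(m^{1-\eps})$.

\noindent(1). \textbf{Rate.} For every $n\ge1$,
\[
m^{-\eps}\min\Big\{1,\sqrt{\frac{Hm^2}{n}}\Big\}\le G(H,m,n)\le C\min\Big\{1,\sqrt{\frac{Hm^2\log H}{n}}\Big\}.
\]
Suppose in addition that $H\ge\exp((\log m)^\eps)$. Then the following also hold.

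\noindent(2). \textbf{Kantorovich Duality Is Attained.} There is a set $X$ of at least $Hm^{2-\eps}$ unit vectors such that, for all distributions $D,D'$ on $X$,
\[
(1-\eps)\,\WW(D,D')\le\sup_{f\in\cN(H,m)}\big(\E_Df-\E_{D'}f\big)\le\WW(D,D').
\]
(3). \textbf{Sharp Threshold.} We have $G(H,m,n)\ge\sqrt2-\eps$ for $n\le Hm^{2-\eps}$, and $G(H,m,n)\le\eps$ for $n\ge C\eps^{-2}Hm^2\log H$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{lem:upper} and Kantorovich duality.

For the lower bounds, suppose that the networks fit every function $X\to\{0,\lambda\}$ with error at most $\eps'$. Fit the function that equals $\lambda$ exactly where $D(z)>D'(z)$. This gives
\begin{equation}\label{eq:tv}
\sup_f\big(\E_Df-\E_{D'}f\big)\ge(\lambda-2\eps')\,\TV(D,D'),
\end{equation}
where $\TV$ is total variation distance. If $D$ is uniform on $N\ge2$ points, then
\begin{equation}\label{eq:emp}
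\TV(D,D_n)\ge1-n/N,\qquad\E\,\TV(D,D_n)\ge c\min\{1,\sqrt{N/n}\}.
\end{equation}
The first inequality counts unseen points, and it implies the second for $n\le N/2$. For $n>N/2$, the count of each point has variance of order $n/N$ and fourth central moment $O((n/N)^2)$. By H\"older's inequality its mean absolute deviation is at least $c\sqrt{n/N}$.

(1). If $H\ge\exp((\log m)^\eps)$, then Theorem \ref{thm:main}, \eqref{eq:tv} and \eqref{eq:emp} give
\[
G\ge c\min\big\{1,\sqrt{Hm^{2-\eps}/n}\big\}.
\]
Otherwise $H=m^{o(1)}$. Theorem \ref{thm:two}, with extra identity layers and a shifted output, then gives
\[
G\ge c(\log m)^{-7/\eps}\min\big\{1,\sqrt{m^{2-\eps}/n}\big\}.
\]
Each bound implies the claim for large $m$.

(2). Apply Theorem \ref{thm:main} with $\eps/4$. Combine \eqref{eq:tv} with $\WW\le(\sqrt2+\eps/4)\,\TV$.

(3). On the same set, \eqref{eq:tv} and \eqref{eq:emp} give $G\ge(\sqrt2-\eps/2)(1-m^{-3\eps/4})$.
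\end{proof}

The lower bound is not an artifact of uniform convergence. It applies to every learning algorithm.

\begin{corollary}[Lower Bound for All Learning Algorithms]
Under the assumptions of Theorem \ref{thm:main}, let inputs be uniform on $X$. For every algorithm that uses $n$ examples, there is a labeling $X\to\{\pm1\}$ with the following two properties. Some network in $\cN(H,m)$ classifies every point with margin at least $1/\sqrt2-\eps$. The expected classification error of the algorithm is at least $\frac12\big(1-n/(Hm^{2-\eps})\big)$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:main}, with the output shifted by $-1/\sqrt2$, gives the margin for every labeling. Under a uniformly random labeling, the algorithm errs on each unseen point with probability $1/2$.
\end{proof}

\noindent\textbf{Remark 3.} The stable rank $\|W_i\|_F^2/\|W_i\|^2$ is at most $m$. Theorem \ref{thm:gen} therefore rules out any uniform generalization bound of the form
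\[
C(H)\,m^{\vartheta}\oper atorname{polylog}(mn)\prod_i\|W_i\|\,\Big(\frac1n\sum_i\frac{\|W_i\|_F^2}{\|W_i\|^2}\Big)^{1/2}
\]
with $\vartheta<1/2$, already for $H=2$. The extra width factor in \cite{NBS} is thus necessary, and the $(2,1)$-norm in \cite{BFT} cannot be replaced by the Frobenius norm. This remains true without biases. The biases in Theorem \ref{thm:two} have norm $q^{O(1)}$, so a constant input coordinate can supply them at polylogarithmic cost.

\medskip
\noindent\textbf{Remark 4.} If every hidden layer has spectral norm at most $\eta<1$, homogeneity shows that the class is exactly $\eta^H\cN(H,m)$. Its worst-case generalization error is $\eta^HG(H,m,n)$. The factor $\eta^H$ is also the factor by which outputs and margins shrink. Relative to that scale, the error grows like $\sqrt H$ until it saturates.

\medskip
\noindent\textbf{Remark 5.} In Theorem \ref{thm:main}, let $D$ be uniform on $X$, let $n\ll|X|$, and use the loss $|f(z)|$. Consider the algorithm that fits $0$ on the sample and $\sqrt2$ elsewhere. Its expected generalization error is at least $\sqrt2-2\eps-o(1)$. Its algorithmic transport cost, measured on the input as in \cite[Remark 2]{ZLT}, is at most $\sqrt2$. That transport bound is thus asymptotically exact.

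The exponential bound of \cite[Theorem 7]{ZLT} is proportional to the diameter of the set of output layers. Here that diameter is zero, so the bound fails whatever the contraction coefficients are. Its proof treats the sample as i.i.d.\ from $D$ after conditioning on the hidden weights, which is not valid when those weights are trained.

\section{Conclusions and Future Remarks}
We have shown that the worst-case sample complexity of contractive networks is essentially their number of weights. Below that sample size, deep contractive networks attain the optimal transport bound for arbitrary Lipschitz functions. Above it, parameter counting gives the right rate up to the factors in Theorem \ref{thm:gen}. The results are asymptotic, and the thresholds $m_0(\eps)$ are very large. Three questions remain open.

\begin{itemize}
\item \emph{Lower-Order Factors.} The bounds differ by a factor $m^{o(1)}\sqrt{\log H}$. Better codes whose distance has a short local certificate would reduce the first factor. We do not know whether the second is necessary.

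\item \emph{Constant Margin at Constant Depth.} Theorem \ref{thm:two} loses a polylogarithmic factor in the margin, and Theorem \ref{thm:main} needs depth $\exp((\log m)^\eps)$. When both margin and depth are fixed, our results do not determine the exponent of $m$.

\item \emph{Dependence on the Data.} Our input distributions are designed for the lower bound. Theorem \ref{thm:compile} applies to any finite data set, so it may help to identify the geometries on which contraction saves a power of the width.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AW} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Transactions on Computation Theory}, 2009.
\bibitem{AM} J. Agler and J. E. McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. AMS, 2002.
\bibitem{ALG} C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
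\bibitem{BFT} P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{BS} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{DG} A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024.
\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{Gou} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
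\bibitem{Hru} P. Hrube\v{s}. On the nonnegative rank of distance matrices. \emph{Information Processing Letters}, 2012.
\bibitem{KSY} S. Kopparty, S. Saraf and S. Yekhanin. High-rate codes with sublinear-time decoding. \emph{Journal of the ACM}, 2014.
\bibitem{LS} P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. \emph{ICLR}, 2020.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 1992.
\bibitem{MS} R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
\bibitem{MDAA} L. Meunier, B. Delattre, A. Araujo and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. \emph{ICML}, 2022.
\bibitem{MFS} D. Murari, T. Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
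\bibitem{NBS} B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.
\bibitem{RWM} M. Revay, R. Wang and I. R. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{VSS} G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem{WY} D. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. \emph{SIAM Journal on Computing}, 2007.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 1991.
\bibitem{ZLT} J. Zhang, T. Liu and D. Tao. An optimal transport view on generalization. arXiv:1811.03270, 2018.
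\end{thebibliography}

\end{document}
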